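# THE PRICE OF INVARIANCE: LOWER BOUNDS FOR ADAM-LIKE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adam without its stabilizer produces the same iterates when each coordinate of the gradient is multiplied by a fixed positive number. We show that this invariance has a large and unavoidable cost in convex optimization, even with exact gradients. Our lower bounds hold for every randomized invariant method that observes gradients but no function values. For Lipschitz convex functions with a minimizer in the Euclidean unit ball of $\mathbb R^d$, a small constant error requires $\Theta(d)$ gradients. For smooth convex functions with such a minimizer, an error $\varepsilon$ between $1/d$ and a small constant requires $\Theta(\sqrt{d/\varepsilon})$ gradients. Without invariance, both problems have dimension-free complexity. Strong convexity removes the polynomial dependence on dimension, but acceleration is lost. For large condition number $\kappa$, small relative error $\varepsilon$ and dimension at least a polynomial in $\kappa/\varepsilon$, every invariant method needs $\Omega(\kappa\log(1/\varepsilon))$ gradients. An invariant method attains $O(\kappa\log(d/\varepsilon))$.

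## 1 INTRODUCTION

Kingma & Ba (2015) designed Adam to choose a learning rate for each parameter automatically. Among its advantages they list invariance to diagonal rescaling of the gradients, and they argue that this adaptivity comes with guarantees comparable to the best known for convex problems. Their regret theorem was later refuted (Reddi et al., 2018), and many repaired methods have followed. Most keep the invariance, up to a small stabilizing constant.

This leaves a question about the design principle itself. Can any method with Adam's invariance be as good as the best gradient methods on the standard convex classes? A counterexample to one update rule cannot settle this, since another momentum scheme or second-moment estimate might avoid it.

We show that the answer is no. The methods we consider may use unlimited memory and computation, combine information across coordinates, query anywhere, and know all parameters of the function class. They observe only gradients. The table gives the number of gradients needed.

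| Convex class | Without invariance | With invariance | Range |
|---|---|---|---|
| Lipschitz | $O(1)$ | $\Theta(d)$ | small fixed $\varepsilon$ |
| Smooth | $O(1/\sqrt\varepsilon)$ | $\Theta(\sqrt{d/\varepsilon})$ | $1/d\le\varepsilon\le1/300$ |
| Smooth, strongly convex | $O(\sqrt\kappa\log\frac1\varepsilon)$ | $\Omega(\kappa\log\frac1\varepsilon)$ and $O(\kappa\log\frac d\varepsilon)$ | large $\kappa$, small $\varepsilon$, $d\ge(\kappa/\varepsilon)^C$ |

The second column is classical (Nemirovski & Yudin, 1983; Nesterov, 2004). Our contribution is the lower bounds, and the last row is the main result. In high dimension, no invariant method improves on the worst-case complexity of plain gradient descent by more than a constant factor.

Section 2 defines invariant methods and gives one that is optimal in the first two rows. Section 3 gives a method for the third. Section 4 states the bounds and explains the constructions. The remaining proofs are in the appendix.

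## 2 ALGORITHM

We write $\|\cdot\|$ for the Euclidean norm, $f^*=\min f$ and $s_+=\max(s,0)$. Products and quotients of vectors are elementwise. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A *method with $T$ queries* draws a random seed and chooses points

$$x_{t+1}=\mathcal A_t(g_1,\dots,g_t;\text{seed}),\qquad g_t=\nabla f(x_t),\qquad 0\le t\le T,$$

where the $\mathcal A_t$ are Borel maps. Its output is $\hat x=x_{T+1}$.

**Definition 2.1.** *A method is invariant if, for every seed, every sequence of vectors and every positive diagonal matrix $\Lambda$,*

$$\mathcal A_t(\Lambda g_1,\dots,\Lambda g_t;\text{seed})=\mathcal A_t(g_1,\dots,g_t;\text{seed}).$$

With zero stabilizer and the convention $0/0=0$, this includes Adam, AdaMax, AdaGrad, RMSProp, AMSGrad and sign descent. Invariance is preserved by hyperparameter schedules, bias correction, momentum, decoupled weight decay, Euclidean projection and iterate averaging.

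Algorithm 1 is an invariant form of the accelerated adaptive methods of Cutkosky (2019), Kavis et al. (2019), Joulani et al. (2020) and Ene et al. (2021).

---

**Algorithm 1:** Accelerated AdaGrad on the cube. All operations are elementwise. $\Pi(u,g,s)$ minimizes $gz+\frac s2(z-u)^2$ over $z\in[-1,1]$, and equals $u$ if $g=s=0$.

**Initialize:** $x_0=u_0=g_0=s_0=0$

**for** $t=1,\dots,T$ **do**

1. $z_t\leftarrow\Pi(u_{t-1},\,t g_{t-1},\,s_{t-1})$
2. $x_t\leftarrow\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}z_t$ and $g_t\leftarrow\nabla f(x_t)$
3. $u_t\leftarrow\Pi(u_{t-1},\,t g_t,\,s_{t-1})$
4. $s_t\leftarrow\sqrt{s_{t-1}^2+t^2(g_t-g_{t-1})^2}$

**return** $x_T$

---

Rescaling a gradient coordinate multiplies the last two arguments of $\Pi$ by the same number, so the method is invariant.

## 3 SCALE CALIBRATION

Let $f$ be $1$-strongly convex and $\kappa$-smooth. Curvature then supplies a rough unit for each gradient coordinate. We measure it with a variant of stochastic diagonal estimation (Bekas et al., 2007).

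Let $\xi,\xi'$ be independent vectors with independent entries of density $e^{-|s|}/2$, and put

$$Z=\operatorname{sgn}(\xi)\big(\nabla f(\xi)-\nabla f(\xi')\big).$$

The Hessian $H=\nabla^2f(\xi)$ exists almost surely and satisfies $I\preceq H\preceq\kappa I$. Integration by parts gives $D_i:=\mathbb EZ_i=\mathbb EH_{ii}\in[1,\kappa]$. The law of $\xi$ satisfies $\operatorname{Var}\phi\le4\,\mathbb E\|\nabla\phi\|^2$ for Lipschitz $\phi$ (Bobkov & Ledoux, 1997). Hence

$$\mathbb EZ_i^2=2\operatorname{Var}\big(\partial_if(\xi)\big)\le8\,\mathbb E(H^2)_{ii}\le8\kappa D_i\le8\kappa D_i^2.\tag{1}$$

---

**Algorithm 2:** Calibration followed by acceleration.

1. Form $K$ independent averages of $\lceil128\kappa\rceil$ copies of $Z$, where $K$ is the least odd integer above $8\log(10d)$.
2. Let $\hat D$ be their elementwise median. If an entry is nonpositive, return $0$.
3. With $\beta=(\sqrt3\kappa-1)/(\sqrt3\kappa+1)$ and $x_{-1}=x_0=0$, iterate
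$$y_t=x_t+\beta(x_t-x_{t-1}),\qquad x_{t+1}=y_t-\nabla f(y_t)/(2\kappa\hat D),$$
and return the last iterate.

---

This method is invariant because $\hat D$ rescales with the gradients. By (1) and Chebyshev's inequality, each average is within $D_i/2$ of $D_i$ with probability at least $3/4$. Hoeffding's inequality and a union bound give

$$\Pr\big[\tfrac12\le\hat D_i\le\tfrac32\kappa\text{ for all }i\big]\ge1-de^{-K/8}\ge0.9.\tag{2}$$

## 4 CONVERGENCE ANALYSIS

Let $\mathcal L_d$ and $\mathcal S_d$ consist of the differentiable convex functions on $\mathbb R^d$ that have a minimizer of norm at most $1$ and are, respectively, $1$-Lipschitz and $1$-smooth. Let $\mathcal F_{d,\kappa}$ consist of the $1$-strongly convex, $\kappa$-smooth functions.

**Theorem 4.1.** *Fix an invariant method with $T$ queries.*

*(a) If $T+1\le d/50$, there is $f\in\mathcal L_d$ for which $f(\hat x)-f^*\ge1/16$ with probability at least $0.9$.*

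*(b) If $0<\varepsilon\le1/300$ and $T+1\le\min\{d,\sqrt{d/\varepsilon}\}/600$, there is $f\in\mathcal S_d$ for which $f(\hat x)-f^*>\varepsilon$ with probability at least $0.9$.*

In the hard function, one coordinate has a substantial slope and all the others have a tiny slope. An invariant method cannot tell them apart. Moving any of the others runs into a penalty, which we call a wall. The walls start at random positions and share a fixed total force, so one query exposes only a few of them.

**Theorem 4.2.** *There are absolute constants $c,C$ with the following property. Let $\kappa\ge C$, $0<\varepsilon\le c$ and $d\ge(\kappa/\varepsilon)^C$. For every invariant method with $T\le c\kappa\log(1/\varepsilon)$ queries, there is $f\in\mathcal F_{d,\kappa}$ such that, with probability at least $0.9$,*

$$f(\hat x)-f^*>\varepsilon\big(f(0)-f^*\big).$$

The classical lower bound uses a chain of about $\sqrt\kappa\log(1/\varepsilon)$ links, each costing one query. We replace every link by a search among walls that costs about $\sqrt\kappa$ queries.

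There are two obstacles. First, curvature could identify the coordinates that matter. We hide it with a convex function whose direction of low curvature becomes visible only after the search succeeds. Second, coupling the links leaks exact linear measurements of the hidden scales. We randomize the scales continuously, and show that each measurement then improves the chance of success by at most a polynomial factor.

The two algorithms give the corresponding upper bounds.

**Theorem 4.3.** *Algorithm 1 has error at most $20\sqrt{d/T}$ on $\mathcal L_d$ and at most $101d/T^2$ on $\mathcal S_d$. On $\mathcal F_{d,\kappa}$, Algorithm 2 reaches relative error $\varepsilon\le1/2$ with probability at least $0.9$, using $O(\kappa\log(d/\varepsilon))$ queries.*

Define the *invariant complexity* of a class as the least number of queries with which some invariant method succeeds on every member with probability at least $1/2$.

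**Corollary 4.4.** *For large $d$, the invariant complexity is $\Theta(d)$ on $\mathcal L_d$ at any fixed error below $1/16$, and $\Theta(\sqrt{d/\varepsilon})$ on $\mathcal S_d$ for $1/d\le\varepsilon\le1/300$. Under the assumptions of Theorem 4.2, the invariant complexity of $\mathcal F_{d,\kappa}$ is $\Theta(\kappa\log(1/\varepsilon))$ up to an additive $O(\kappa\log d)$.*

## 5 RELATED WORK

**Adam:** Reddi et al. (2018) and Heilman & Mohanty (2026) construct problems on which Adam fails. Défossez et al. (2022) and Zhang et al. (2026) give convergence guarantees for suitable hyperparameters, and Kim (2026) gives a lower bound in terms of second-moment memory. These results concern specified update rules. Our lower bounds use only Definition 2.1.

**Scale-free methods:** Orabona & Pál (2018) develop scale-free online learning, and Zhuang et al. (2022) use coordinatewise scale-freeness to explain advantages of AdamW. The AdaGrad bound (Duchi et al., 2011) can exceed the Euclidean bound by $\sqrt d$, and Levy & Duchi (2019) study how geometry determines which gradient methods are optimal. In its stated ranges, Theorem 4.1 shows that no invariant method avoids the dimension dependence of the AdaGrad approach.

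**Costs of adaptivity:** The closest impossibility results we know are those of Cutkosky & Boahen (2017) and Carmon & Hinder (2024). They concern unknown problem parameters, and rely on adversarial losses or noise. Here the parameters are known, the objective is fixed and the gradients are exact.

**Diagonal preconditioning:** Kunstner et al. (2023) and Jambulapati et al. (2023) seek a good unknown diagonal metric. In our hard problems the Euclidean metric is known to be good. Algorithm 2 follows the observation of Jambulapati et al. that Jacobi scaling at most squares the optimal diagonal condition number.

**Lower-bound techniques:** We use chains of maxima (Nemirovski & Yudin, 1983), smoothing of maxima (Guzmán & Nemirovski, 2015), and random hiding of later links (Woodworth & Srebro, 2016). The maximum-determinant step in Lemma 8.2 is the standard construction of a barycentric spanner (Awerbuch & Kleinberg, 2008).

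## 6 EXTENSIONS

### 6.1 LAYERWISE INVARIANCE

Suppose the coordinates form $B$ blocks, and invariance is required only when $\Lambda$ is constant on each block. Theorem 4.1 holds with $B$ in place of $d$: let the function depend on one coordinate per block. The bounds for Algorithm 1 also hold with $B$ in place of $d$. Use a unit ball and one accumulator of squared norms per block, and the proof is unchanged. Thus on these two classes the cost is governed by the number of independent scales. Invariance to one global scale costs only a constant factor in the dimension-free bounds.

### 6.2 THE STABILIZER

A fixed positive stabilizer does not protect Adam from Theorem 4.1 uniformly over the scale of the objective. Multiplying the objective by $s$ is equivalent to dividing the stabilizer by $s$. In our construction $\nabla f(0)$ has no zero entry. For Adam started at $0$ with $\beta_2>0$, the first $T+1$ iterates therefore converge to those of the invariant version as $s\to\infty$. A stabilizer tuned to the scale of the gradients is outside our model.

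## 7 CONCLUSION

For methods that observe only gradients, invariance to diagonal rescaling rules out dimension-free guarantees on Lipschitz and smooth convex problems. In high dimension it also rules out Nesterov's rate on strongly convex problems. To recover these worst-case guarantees, a method must give up the invariance or use further information. We have not determined the dependence on $\varepsilon$ in the Lipschitz case, or whether the additive $\kappa\log d$ is necessary.

## 8 APPENDIX

In both lower bounds we treat the output as query number $T+1$.

### 8.1 PROOF OF THEOREM 4.1

**Lemma 8.1.** *Let $0<\gamma\le L$ and $T+1\le\min\{d,\sqrt{dL/\gamma}\}/50$. For every invariant method there is a convex, $2\gamma$-Lipschitz, $17L$-smooth function, minimized at a standard basis vector, on which the error is at least $\gamma/8$ with probability at least $0.9$.*

*Proof.* Draw $b$ uniformly from $[0,1/8]^d$, and define

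$$V(y)=\max\Big\{\langle p,y\rangle-\frac{\|p\|^2}{2L}:\ p\ge0,\ \sum_ip_i\le\gamma\Big\}.$$

This function is convex and $L$-smooth. Its gradient is the maximizer $p_i=L(y_i-\tau)_+$, where $\tau$ is the least nonnegative number with $\sum_i(y_i-\tau)_+\le\gamma/L$. Substitution gives $V(y)\ge\gamma\tau$.

In the *reference run*, we answer $x_t$ with $\nabla V(y_t)-\frac\gamma{2d}\mathbf 1$, where $y_t=x_t-b$. Coordinate $i$ is *hit* when $p_i>0$. Let $N_t$ count the coordinates first hit at time $t$.

*Few coordinates are hit.* If $j$ is first hit at time $t$, let $Z_j$ count the $i\ne j$ with $y_{t,i}\ge y_{t,j}$. If it is never hit, let $Z_j=0$. Then $\sum_t\binom{N_t}2\le\sum_jZ_j$.

Fix the seed and $b_{-j}$. Mark with primes the run in which coordinate $j$ is deleted from $V$. That run does not depend on $b_j$, and the two runs have the same queries up to and including the first hit of $j$. At that time $x'_{t,j}-b_j>\tau'_t$, since otherwise the maximizer would have $p_j=0$. Therefore

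$$Z_j\le\sum_t\sum_{i\ne j}\mathbf 1\big[\tau'_t<x'_{t,j}-b_j\le y'_{t,i}\big].$$

The density of $b_j$ is at most $8$, so $\mathbb EZ_j\le8(T+1)\gamma/L$. Using $N_t\le1+\sqrt{N_t(N_t-1)}$ and Cauchy–Schwarz,

$$\mathbb E\sum_tN_t\le(T+1)\big(1+4\sqrt{d\gamma/L}\big)\le d/10.$$

We can thus fix $b$ and $j$ so that, with probability at least $0.9$ over the seed, $j$ is never hit.

*The hard function.* Let $H$ be a function whose derivative is $0$ below $-\gamma/2$, is $1$ above $-\gamma/4$, and is linear in between. Put

$$f=H\circ\phi,\qquad\phi(x)=V\big((x-b)_{-j}\big)-\frac\gamma2x_j-\frac\gamma{2d}\sum_{i\ne j}x_i.$$

Then $f$ is convex, $2\gamma$-Lipschitz and $(L+16\gamma)$-smooth. At the $j$th basis vector $\phi=-\gamma/2$, so that vector minimizes $f$.

Suppose a query $x$ does not hit $j$. Deleting $j$ then changes neither $V$ nor its maximizer. Since $x_i\le\frac18+\tau+p_i/L$ and $p_j=0$,

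$$\phi(x)\ge\gamma\tau-\gamma\big(\tfrac18+\tau\big)-\frac{\gamma^2}{2dL}\ge-\frac\gamma4.$$

Hence $f(x)-f^*\ge\gamma/8$, and $\nabla f(x)$ is the reference answer with coordinate $j$ multiplied by $d$. If $j$ is never hit, invariance shows that the run on $f$ has the same queries as the reference run. ∎

For Theorem 4.1(a), take $\gamma=1/2$ and $L=d$. For (b), take $\gamma=137\varepsilon$ and $L=1$, and divide the function by $17$. ∎

### 8.2 A SEARCH GAME

The first lemma bounds the value of exact, adaptive linear measurements. We regard $\mathbb R^S$ as a coordinate subspace with its own Lebesgue measure $\operatorname{vol}_S$. The one-point space $\mathbb R^\emptyset$ has measure $1$.

**Lemma 8.2.** *Let $|J|\le n$. A deterministic Borel procedure makes $r$ adaptive linear measurements of $\zeta\in\mathbb R^J$, with answers $Y(\zeta)\in\mathbb R^r$. For every Borel set $E$,*

$$\operatorname{vol}_J\{\zeta\in[1,2]^J:Y(\zeta)\in E\}\le\sum_{S\subseteq J,\ |S|\le r}\operatorname{vol}_S\{\zeta\in[-2n,2n]^S:Y(\zeta)\in E\}.$$

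*Proof.* We may assume that every $y\in E$ is produced by some vector in $\mathbb R^J$. The answers $y$ determine the measurement matrix $A$. Let $I$ be the set of rows outside the span of the preceding rows. Let $S$ be the first set of $|I|$ columns that maximizes $|\det A_{I,S}|$. By splitting $E$, it suffices to treat constant $I$ and $S$, and to bound the left side by the term for $S$.

Each answer outside $I$ is determined by earlier answers. Thus $u=y_I$ determines $y$ and $A$. Let $U$ be the set of these $u$. For $V\in\{J,S\}$ and a box $Q\subset\mathbb R^V$,

$$\operatorname{vol}_V\{\zeta\in Q:Y(\zeta)\in E\}=\int_U\frac{\operatorname{vol}_{|V|-|I|}\{\zeta\in Q:A_{I,V}\zeta=u\}}{\sqrt{\det(A_{I,V}A_{I,V}^\top)}}\,du.$$

To obtain this identity, apply Fubini's theorem one row at a time. Once the earlier answers are fixed, the next row is fixed. It contributes the reciprocal of its distance from the span of the earlier rows.

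Parametrize each fiber by its coordinates outside $S$. For $V=J$ and $Q=[1,2]^J$, the integrand is then at most $1/|\det A_{I,S}|$. It vanishes unless $u=A_{I,J}\zeta$ for some $\zeta\in[1,2]^J$.

By Cramer's rule and maximality, all entries of $A_{I,S}^{-1}A_{I,J}$ lie in $[-1,1]$. For every such $u$ we therefore have $A_{I,S}^{-1}u\in[-2n,2n]^S$. At these points the integrand for $V=S$ and $Q=[-2n,2n]^S$ equals $1/|\det A_{I,S}|$. ∎

Fix integers $k\ge2^{14}$ and $h\ge1$, and put $n=k^2h$ and $N=\lfloor k/2^{14}\rfloor$. Each coordinate $i$ independently receives the following *hidden data*.

- It has $k$ cells, with values $\beta_s=(k+s)/(2k)$ for $1\le s\le k$. Each cell is occupied independently with probability $1/k$. Let $b_i$ be the largest occupied value, or $0$ if there is none.
- If $b_i=0$, the coordinate is *heavy* with probability $k^{-2}$. All other coordinates are *light*. Let $J$ be the set of heavy coordinates.
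- Its weight is $w_i=k^{-2}+\zeta_i$, where $\zeta_i$ is uniform on $[1,2]$ if $i$ is heavy and is $0$ otherwise.

Write $w(P)=\sum_{i\in P}w_i$. For $x\in\mathbb R^n$, let $\tau(x)\ge0$ be the unique solution of

$$\sum_i(b_i|x_i|-\tau)_+=h\tau,\tag{3}$$

and let $P(x)=\{i:|x_i|>2\tau(x)\}$. A *wall query* at $x$ returns all pairs $(i,b_i)$ with $b_i|x_i|>\tau(x)$. This list determines $\tau(x)$ through (3).

**Lemma 8.3.** *A deterministic player makes at most $N$ wall queries and $r$ linear measurements of $\zeta$, adaptively and in any order. Except with probability*

$$(1+4n^2)^r(N+2)(nk+1)^Ne^{-h/k},\tag{4}$$

*every wall query $x$ satisfies $w(P(x))\le h/144$.*

*Proof.* Say that the player wins if some wall query has $k^{-2}|P(x)|+2|P(x)\cap J|>h/144$. It suffices to bound the probability of a win.

*First suppose $r=0$.* At a query $x$, call cell $(i,s)$ *active* if $\beta_s|x_i|>\tau(x)$. Order the cells by decreasing $\beta_s|x_i|$, with a fixed tie rule that puts larger $s$ first. The active cells form an initial segment, so there are at most $nk+1$ possibilities.

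Fix in advance a guess for the length of this segment in each round, and simulate the player using the guessed segments. In each round, scan the active cells of each coordinate downward until an occupied cell is found. Report the occupied cells so found. A cell is *examined* the first time it is scanned. An examination is *marginal* if the cell is then the lowest active cell of its coordinate.

Given the past, each examination succeeds with probability $1/k$, and whether it is marginal is known beforehand. There are at most $Nn$ marginal examinations. By Chernoff's bounds, the following both hold except with probability $2e^{-Nn/(3k)}$:

1. At most $2Nn/k$ marginal examinations succeed.
2. If there are at least $10Nn$ examinations, more than $4Nn/k$ succeed.

A union bound makes these statements hold for all $(nk+1)^N$ guesses, and hence for the true run.

In the true run, a nonmarginal success at $(i,s)$ has $\beta_{s-1}|x_i|>\tau$. It contributes more than $|x_i|/(2k)>\tau/(2k)$ to (3). Each round therefore has at most $2kh=2n/k$ such successes. In total there are at most $4Nn/k$ successes, and so fewer than $10Nn$ examinations.

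All cells of a coordinate in $P(x)$ are active. Such a coordinate has either produced a success or had all $k$ cells examined. Thus $|P(x)|\le\delta n$, where $\delta=14N/k$.

Given $b$, the queries are independent of $J$. Another Chernoff bound gives $|P(x)\cap J|\le2\delta h$ for all queries, except with probability $Ne^{-\delta h/3}$. Since $5\delta<1/144$, the player wins with probability at most $(N+2)(nk+1)^Ne^{-h/k}$.

*Now let $r$ be arbitrary.* For fixed $(b,J)$, winning is determined by the measurement answers. Apply Lemma 8.2, enlarge the sum to all $S\subseteq\{1,\dots,n\}$ with $|S|\le r$, and average over $(b,J)$. In each resulting integrand, the measurements are answered from a fixed vector that is independent of $(b,J)$. The player can compute those answers, so the bound for $r=0$ applies. The boxes have total volume at most $\sum_{s\le r}\binom ns(4n)^s\le(1+4n^2)^r$. ∎

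### 8.3 THE STRONGLY CONVEX FUNCTION

Let $m$ be the number of levels. Put

$$a_l=(1-1/k)^l,\qquad\mu=\frac1{40k^2},\qquad\theta=\frac{c_0a_m}{mk^3},$$

where $c_0$ is a sufficiently small absolute constant.

Give all $d$ coordinates hidden data as above. Choose $m$ disjoint blocks of $d_0=\lfloor d/m\rfloor$ coordinates. In block $l$, draw a uniform $n$-element subset $B_l$, independently of everything else, and put $J_l=J\cap B_l$.

The instance is *balanced* if $h/4\le|J_l|\le h$ for every $l$. Since $\mathbb E|J_l|\in[h/3,h/2]$, this fails with probability at most $2me^{-h/100}$. The estimates in this subsection assume a balanced instance.

**Functions on one level.** Write $\|x\|_w^2=\sum_iw_ix_i^2$ and $\|x\|_l^2=\sum_{i\in B_l}w_ix_i^2$. Let $e_l=\mathbf 1_{J_l}/\sqrt{w(J_l)}$, or $0$ if $J_l$ is empty. Define

$$u_l(x)=h^{-1/2}\sum_{i\in B_l}w_ix_i,\qquad v_l(x)=\langle we_l,x\rangle,$$

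$$W_l(x)^2=\min_{\tau\ge0}\Big\{\sum_{i\in B_l}(b_i|x_i|-\tau)_+^2+h\tau^2\Big\},$$

$$\nu_l=\sqrt{\|x\|_l^2+72^2W_l^2},\qquad\bar\nu_l=\sqrt{a_l^2+\nu_l^2},\qquad q_l=2\nu_l-6u_l,\qquad\bar q_l=2\bar\nu_l-6u_l.$$

The minimizing $\tau$ is the one in (3). Also, $W_l(x)$ is the distance from $((bx)_{B_l},0)$ to the convex cone $\{(z,\sqrt h\tau):\|z\|_\infty\le\tau\}$. Thus $W_l$ is a seminorm and $W_l^2/2$ is $1$-smooth. It follows that $\nu_l$ and $\bar\nu_l$ are convex and $C$-Lipschitz, with $C$-smooth squares.

Since $w(B_l)\le3h$, Cauchy–Schwarz gives

$$|v_l|\le\|x\|_l\le\nu_l\le73\|x_{B_l}\|\le73k\|x\|_l,\qquad6|u_l|\le11\|x\|_l,\qquad|q_l|\le13\nu_l.\tag{5}$$

Heavy coordinates have $b_i=0$, so $\nu_l(e_l)=1$. Moreover, $u_l(e_l)\ge1/2$. Wherever the gradients exist,

$$\langle\nabla q_l,e_l\rangle\le-1,\qquad\langle\nabla\bar q_l,e_l\rangle\le-1.\tag{6}$$

Suppose $w(P(x_{B_l}))\le h/144$. Splitting $u_l$ over this set and its complement gives $|u_l|\le\|x\|_l/12+6\sqrt h\tau\le\|x\|_l/12+6W_l\le\nu_l/6$. Hence

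$$w(P(x_{B_l}))\le h/144\quad\Longrightarrow\quad q_l(x)\ge\nu_l(x).\tag{7}$$

**Hiding the curvature.** Let

$$\mathcal K=\{(\pi,\lambda,\omega):\lambda,\omega\ge0,\ |\pi|\le\lambda+\theta\omega\},\qquad\Theta(z)=\max_{z'\in\mathcal K}\big\{\langle z',z\rangle-\tfrac12\|z'\|^2\big\}.$$

The function $\Theta$ is convex and $1$-smooth, and $\nabla\Theta$ is the projection onto $\mathcal K$. For $\sigma\ge0$,

$$|v|\le q_++\theta\sigma\quad\Longrightarrow\quad\nabla\Theta(v,q,\sigma)=(v,q_+,\sigma).\tag{8}$$

Indeed, the right side is the projection onto the larger set $\{\lambda\ge0\}$, and it lies in $\mathcal K$.

**Linking the levels.** Let

$$\Psi(y)=\max\Big\{\langle p,y\rangle-\tfrac12\|p\|^2:\ p\in\mathbb R_+^m,\ \sum_{j\ge l}p_j\le a_l\text{ for all }l\Big\}.$$

This function is convex and $1$-smooth, and its gradient is the maximizer. Define

$$y_l=\bar q_l+4ka_l-l\theta\sigma,$$

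$$F(x,\sigma)=\frac{1+\mu}2\|x\|_w^2+\sum_{l=1}^m\Big[\Theta(v_l,q_l-\theta\sigma,\sigma)-\tfrac12v_l^2\Big]+\Psi(y).$$

The hard function is

$$f(x)=F(x,\sigma(x)),\qquad\sigma(x)=\theta\sqrt{1+\|x\|_w^2}.$$

The growth of $\sigma$ keeps later levels hidden even from very large queries.

We write $(\pi_l,\lambda_l,\omega_l)$ for the gradient of $\Theta$ in the $l$th term, and $p=\nabla\Psi(y)$. By (8), $\nabla\Theta(0,-\theta\sigma,\sigma)=(0,0,\sigma)$. Nonexpansiveness of the projection and (5) give the first two of the bounds

$$0\le\lambda_l\le14\nu_l,\qquad0\le\omega_l\le\sigma+14\nu_l,\qquad0\le p_l\le a_l\le\bar\nu_l.\tag{9}$$

**Lemma 8.4.** *The function $f$ is $C$-smooth, and is $\mu/2$-strongly convex in both $\|\cdot\|$ and $\|\cdot\|_w$. Moreover, $\nabla f(x)=\nabla_xF(x,\sigma(x))+\eta(x)\,wx$, where $\eta(x)$ is a scalar with $|\eta(x)|\le\mu/2$.*

*Proof.* By the *remainder* of a function we mean its increment minus its linear approximation. If $\rho$ is convex and $\rho(x)>0$, the inequality $2\rho(x)\rho(x+\Delta)\le\rho(x)^2+\rho(x+\Delta)^2$ gives

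$$0\le\text{remainder of }\rho\le\frac{\text{remainder of }\rho^2}{2\rho(x)}.\tag{10}$$

Consider an increment $(\Delta,\delta)$ of $(x,\sigma)$. The remainder of $F$ has three parts.

The quadratic terms contribute $\frac{1+\mu}2\|\Delta\|_w^2-\frac12\sum_lv_l(\Delta)^2$. This is at most $C\|\Delta\|^2$. Since $v_l(\Delta)^2\le\sum_{i\in J_l}w_i\Delta_i^2$, it is at least

$$\frac\mu2\|\Delta\|_w^2+\frac1{2k^2}\sum_{i\notin J}\Delta_i^2.$$

The remainders of $\Theta$ and $\Psi$ in their own arguments are nonnegative. They total at most $C\|\Delta\|^2+Cm\delta^2$, because the arguments at level $l$ change by at most $C(\|\Delta_{B_l}\|+|\delta|)$.

The remainders of $\nu_l$ and $\bar\nu_l$ enter with coefficients $2\lambda_l$ and $2p_l$. By (9) and (10), their total lies in $[0,C\|\Delta\|^2]$. When $\nu_l=0$ we have $\lambda_l=0$, and we read $\lambda_l\nabla\nu_l$ as zero.

Now take $\delta=\sigma(x+\Delta)-\sigma(x)$, so that $|\delta|\le\theta\|\Delta\|_w$ and $m\delta^2\le\|\Delta\|^2$. The chain rule gives $\eta=\theta^2\partial_\sigma F/\sigma$. By (5), (9) and $\|x\|_w\le\sigma/\theta$,

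$$|\partial_\sigma F|=\Big|\sum_l(\omega_l-\theta\lambda_l-l\theta p_l)\Big|\le Cmk\sigma/\theta.$$

Hence $|\eta|\le Cmk\theta\le\mu/2$. By (10), the remainder of $\sigma$ contributes at most $|\eta|\|\Delta\|_w^2/2$ in absolute value.

The remainder of $f$ is therefore at most $C\|\Delta\|^2$ and at least $\frac\mu4\|\Delta\|_w^2+\frac1{2k^2}\sum_{i\notin J}\Delta_i^2$. Heavy weights are at least $1$, so this lower bound is also at least $\frac\mu4\|\Delta\|^2$. ∎

Call $x$ *blocked at level $l$* if

$$q_l(x)\ge\nu_l(x)\qquad\text{and}\qquad13\nu_j(x)\le\theta\sigma(x)\ \text{ for all }j>l.\tag{11}$$

Define $f_l$ by making three changes to $f$:

- Replace the $l$th bracket by $\frac12(q_l-\theta\sigma)_+^2+\frac12\sigma^2$.
- Replace every later bracket by $\frac12\sigma^2$.
- Require $p_j=0$ for $j>l$ in the definition of $\Psi$.

The function $f_l$ involves neither $v_l$ nor the sets $B_j$ for $j>l$.

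**Lemma 8.5.** *If $x$ is blocked at level $l$, then $\nabla f(x)=\nabla f_l(x)$.*

*Proof.* At level $l$ we have $|v_l|\le q_l\le(q_l-\theta\sigma)_++\theta\sigma$. At a later level, $|v_j|\le\theta\sigma$ and $q_j\le\theta\sigma$. By (8), the first two changes preserve the gradient.

For $j>l$,

$$y_l\ge4ka_l-l\theta\sigma,\qquad y_j\le2a_l+4ka_{l+1}-l\theta\sigma.$$

Thus $y_l-y_j\ge2a_l>p_l$. If $p_j$ were positive, moving a little mass from $p_j$ to $p_l$ would preserve feasibility and increase the objective defining $\Psi$. So $p_j=0$. ∎

**Lemma 8.6.** *If $x$ is blocked at a level $l\le m-k$, then $f(x)-f^*\ge c\,a_l^2\,(f(0)-f^*)>0$.*

*Proof.* The choice of $\theta$ ensures that

$$\|z\|_w\le23k^{3/2}\quad\Longrightarrow\quad m\theta\sigma(z)\le\mu a_m.\tag{12}$$

We first show that the minimizer $x^*$ is large on every level. Evaluate all quantities at $x^*$, and put $s_j=\|x^*\|_j$ and $\mu'=\mu+\eta\in[\mu/2,3\mu/2]$.

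With $\sigma$ held fixed, the function

$$\rho_j(z)=\tfrac12\big(\|z\|_j^2-v_j(z)^2\big)+\Theta\big(v_j(z),q_j(z)-\theta\sigma,\sigma\big)$$

is convex and has zero gradient at the origin. By Lemma 8.4, $x^*$ vanishes outside the sets $B_j$, and on $B_j$ it satisfies

$$\mu'wx^*+\nabla\rho_j+p_j\nabla\bar q_j=0.\tag{13}$$

Take the inner product with $x^*_{B_j}$. Convexity gives $\mu's_j^2\le p_j(\bar q_j(0)-\bar q_j(x^*))$. If $p_j>0$, then $y_j\ge p_j$, since decreasing $p_j$ is feasible. In that case $\bar q_j(x^*)\ge-4ka_j$. As $\bar q_j(0)=2a_j$, in all cases

$$\mu's_j^2\le6ka_jp_j.\tag{14}$$

Summing and using $\sum_jp_j\le1$ gives $\|x^*\|_w\le22k^{3/2}$. Thus (12) applies to $x^*$.

Next take the inner product of (13) with $e_j$. By (6) and the definition of $\mathcal K$,

$$p_j\le\mu's_j+\pi_j-\lambda_j\le\mu's_j+\theta\omega_j\le2\mu's_j+\mu a_j.$$

The last step uses (5), (9), (12) and the choice of $\theta$. By (14), $2\mu's_j\le p_j/2+12\mu'ka_j$. Hence $p_j\le38\mu ka_j$, and for every $i$,

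$$\sum_{j\ge i}p_j\le38\mu k^2a_i<a_i.$$

All tail constraints in $\Psi$ are slack, so $p_j=(y_j)_+$. In particular $y_j\le a_j$, which gives $\bar q_j(x^*)\le-2ka_j$. By (5), $s_j\ge ka_j/6$. This also shows that $f(0)>f^*$.

Now let $x$ be blocked at level $l$. If $\|x-x^*\|_w\le k^{3/2}$, then (11) and (12) give $\|x\|_j\le ka_j/12$ for $j>l$. Since $a_{l+k}\ge a_l/4$,

$$\|x-x^*\|_w^2\ge\sum_{j=l+1}^{l+k}(ka_j/12)^2\ge k^3a_l^2/48^2.$$

The final bound also holds if $\|x-x^*\|_w>k^{3/2}$. Strong convexity yields $f(x)-f^*\ge cka_l^2$.

Finally, each $\Theta$ term is at least $\sigma^2/2$, and $\Psi\ge0$, so $f^*\ge m\theta^2/2$. At the origin, $f(0)=m\theta^2/2+\Psi(y)\le m\theta^2/2+6k$. Therefore $f(0)-f^*\le6k$. ∎

### 8.4 PROOF OF THEOREM 4.2

By Lemma 8.4, a balanced instance has condition number at most $C_1k^2$ for an absolute constant $C_1$. Take $k=\lfloor\sqrt{\kappa/C_1}\rfloor$. Then $2f/\mu\in\mathcal F_{d,\kappa}$, and this scaling changes neither the run nor the relative error.

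Divide the $T+1$ queries into $l_*=\lceil(T+1)/N\rceil$ epochs of at most $N$ queries, and put $m=l_*+k$. In the *reference run*, we answer a query $x$ in epoch $l$ with $\nabla f_l(x)/w$. We show that, with high probability, every query in epoch $l$ is blocked at level $l$.

*Later levels stay hidden.* Fix $j>l$, and condition on everything except $B_j$. This fixes each query $x$ in epoch $l$, and also $\sigma(x)$. By (5),

$$\mathbb E\,\nu_j(x)^2\le73^2\frac n{d_0}\|x\|^2\le73^2\frac{nk^2\sigma(x)^2}{d_0\theta^2}.$$

By Markov's inequality, the second condition in (11) fails somewhere in the run with probability at most

$$\frac{Cm^2Nnk^2}{d_0\theta^4}.\tag{15}$$

*The current level stays unsolved.* Fix $l$. Condition on the seed, all the sets $B_j$, and the hidden data outside $B_l$. We claim that a player in Lemma 8.3 can simulate the first $l$ epochs.

Before epoch $l$, an answer depends on the data in $B_l$ only through $\sum_{i\in B_l}w_ix_i^2$, which enters $\sigma$. This requires one linear measurement of $\zeta$.

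During epoch $l$, two linear measurements give $\|x\|_l^2$ and $u_l$, and one wall query gives $\tau$ and $W_l$. These determine every scalar coefficient in $\nabla f_l$. For $i\in B_l$, the derivatives that these coefficients multiply are, after division by $w_i$,

$$\frac{\partial_i\|x\|_w^2}{2w_i}=\frac{\partial_i\|x\|_l^2}{2w_i}=x_i,\qquad\frac{\partial_iu_l}{w_i}=h^{-1/2},\qquad\frac{\partial_iW_l^2}{2w_i}=k^2b_i\operatorname{sgn}(x_i)(b_i|x_i|-\tau)_+.$$

The last identity holds because $b_i>0$ implies $w_i=k^{-2}$. The player knows all these quantities, as well as all data outside $B_l$. This proves the claim.

Apply Lemma 8.3 with $r=2mN$, followed by (7). The probability that the instance is unbalanced, or that the first condition in (11) fails somewhere in the run, is at most

$$2me^{-h/100}+m(1+4n^2)^{2mN}(N+2)(nk+1)^Ne^{-h/k}.\tag{16}$$

*Choice of dimension.* Since $n=k^2h$, taking $h$ to be a sufficiently large polynomial in $k$ and $m$ makes (16) at most $0.05$. Taking $d_0$ to be at least a sufficiently large polynomial in $k$, $m$ and $1/a_m$ then makes (15) at most $0.05$. When $T\le c\kappa\log(1/\varepsilon)$, both $m$ and $1/a_m$ are polynomially bounded in $\kappa/\varepsilon$. So $d\ge(\kappa/\varepsilon)^C$ suffices.

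With probability at least $0.9$, the instance is balanced and every reference query is blocked at the level of its epoch. On this event, Lemma 8.5 shows that each true gradient equals the reference answer multiplied by the fixed matrix $\operatorname{diag}(w)$. By invariance and induction, the true run has the same queries and output.

Since $l_*\le1+T/N$ and $N\ge k/2^{15}$, Lemma 8.6 gives

$$\frac{f(\hat x)-f^*}{f(0)-f^*}\ge c\,(1-1/k)^{2l_*}\ge c\,e^{-CT/\kappa}.$$

For a small enough constant in the bound on $T$, this is at least $c\sqrt\varepsilon$, which exceeds $\varepsilon$ when $\varepsilon$ is small. By averaging, some fixed balanced instance has this property with probability at least $0.9$ over the seed. ∎

### 8.5 PROOF OF THEOREM 4.3

Consider one coordinate of Algorithm 1, and put $\delta_t=t(g_t-g_{t-1})$. For $z=\Pi(u,g,s)$ and $y\in[-1,1]$, optimality gives

$$g(z-y)\le\tfrac s2\big[(u-y)^2-(z-y)^2-(z-u)^2\big].$$

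Apply this to $u_t$ with $y=x^*$, and to $z_t$ with $y=u_t$. Adding the results gives

$$tg_t(z_t-x^*)\le\tfrac{s_{t-1}}2\big[(u_{t-1}-x^*)^2-(u_t-x^*)^2\big]+\delta_t(z_t-u_t)-\tfrac{s_{t-1}}2(z_t-u_t)^2.$$

The first term sums to at most $2s_T$. The other two together are at most $\delta_t^2/(2s_t)+2(s_t-s_{t-1})\le3(s_t-s_{t-1})$. Returning to vectors and writing $V=\sum_t\|\delta_t\|^2$, we obtain

$$\sum_tt\langle g_t,z_t-x^*\rangle\le5\sum_is_{T,i}\le5\sqrt{dV}.$$

Let $A_t=t(t+1)/2$ and $E_t=f(x_{t-1})-f(x_t)-\langle g_t,x_{t-1}-x_t\rangle\ge0$. Convexity and the identity $A_{t-1}(x_t-x_{t-1})=t(z_t-x_t)$ give

$$A_t\big(f(x_t)-f^*\big)-A_{t-1}\big(f(x_{t-1})-f^*\big)\le t\langle g_t,z_t-x^*\rangle-A_{t-1}E_t.$$

Therefore

$$A_T\big(f(x_T)-f^*\big)\le5\sqrt{dV}-\sum_tA_{t-1}E_t.$$

On $\mathcal L_d$ we have $V\le4T^3$, which gives the first bound.

On $\mathcal S_d$ we have $E_t\ge\frac12\|g_t-g_{t-1}\|^2$ for $t\ge2$. Also $x_1=0$, so $\|\delta_1\|\le1$. The right side is at most $5\sqrt{dV}-(V-1)/8\le50d+1/8$, which gives the second bound.

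For Algorithm 2, calibration uses $O(\kappa\log(10d))$ queries. On the event in (2), $f$ is $2/(3\kappa)$-strongly convex and $2\kappa$-smooth in the norm $(\sum_i\hat D_ix_i^2)^{1/2}$. Step 3 is Nesterov's constant-momentum method in this norm, with condition number $Q=3\kappa^2$. That method satisfies

$$f(x_t)-f^*\le2\big(1-Q^{-1/2}\big)^t\big(f(0)-f^*\big)$$

(Nesterov, 2004, Section 2.2). Thus $O(\kappa\log(1/\varepsilon))$ further queries suffice. ∎
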